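# BLACKWELL OPTIMALITY IN FINITE MARKOV RENEWAL PROGRAMS WITH LOG-EXP TAILS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A Markov renewal program is a Markov decision problem in which the time between decisions is random. A policy is called *optimal* if it maximizes discounted income for every sufficiently small interest rate $s$. Blackwell [5] proved that such a policy exists when states and decisions are finite in number and each transition takes one unit of time. The incomes of two policies are then rational in the discount factor and cannot cross infinitely often. With general transition times they are rational in the Laplace–Stieltjes transforms of the data, and crossings can accumulate at $s=0$.

Denardo [10] proved existence when the income of each policy has at worst an isolated singularity at the origin. He also derived, from finite moments, an asymptotic expansion of the income in powers of $s$. Maximizing its coefficients in turn yields the optimal policies if only one policy survives, or if the survivors' incomes have convergent Laurent expansions. His two examples, both built from oscillating functions, show that an optimal policy need not exist and that the coefficients need not identify one. Dekker and Hordijk [8] carried the Laurent series method to denumerable state spaces.

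These results leave heavy tails open. A Pareto law has only finitely many moments. A lognormal law has all of them, but the series they generate diverges, and they do not determine the law [14].

This paper shows that neither of Denardo's failures occurs when the data have *log-exp tails*. Roughly, this means that apart from an arbitrary exponentially small term, each density or lattice mass function is eventually given by a formula in real arithmetic, exp, log and convergent power series. Theorem 2 proves, with no moment assumption, that every finite program with such data has an optimal policy, and that $n$-discount optimality for one finite $n$ implies optimality. Pareto, Weibull, lognormal, stable and log-Cauchy laws may appear together, with arbitrary parameters.

The main work lies in Theorem 1, which concerns Laplace transforms alone. Take finitely many integrable log-exp functions, and let $F$ be a polynomial in their transforms with coefficients meromorphic at $0$. Then either $F$ vanishes identically, or

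$$|F(s)|\ge s^n\quad\text{for some } n \text{ and all small } s>0. \tag{1}$$

Hardy's theorem that logarithmico-exponential functions do not oscillate thus has a counterpart for the transforms of the integrable ones. Example 1 shows that non-oscillation of the densities is not by itself enough for this.

Section 5 gives further consequences for log-exp data. When all moments are finite, finitely many of Denardo's coefficients identify the optimal policies. In two-person zero-sum programs without instantaneous moves, the value and suitable optimal strategies are monotone in $s$ near $0$.

**2. The model.** The notation is that of [10]. There are states $1,\dots,N$, and state $i$ has a finite set $D_i$ of decisions. Under decision $k$, the next state is $j$ and is reached within time $t$ with probability $Q_{ij}^k(t)$, where $\sum_jQ^k_{ij}(\infty)=1$. The expected income up to the earlier of time $t$ and this transition is $R_i^k(t)$, a function of bounded variation on $[0,\infty)$. A policy $\delta$ chooses one decision per state, and $\Delta$ is the set of policies. We assume that no policy has a closed set of states in which all transitions are instantaneous.

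Lower-case letters denote Laplace–Stieltjes transforms. For $s>0$ the matrix $q^\delta(s)$ has spectral radius less than 1, and the vector of discounted incomes is

$$v^\delta(s)=[I-q^\delta(s)]^{-1}r^\delta(s). \tag{2}$$

For each $s>0$ some policy is *$s$-optimal*: it maximizes every component of (2). No randomized or history-dependent rule does better [9], [16]. These facts require no moments. Let $\Delta_{\rm opt}$ be the set of policies that are $s$-optimal for all small $s$.

Let $\mathcal H$ be the smallest field of germs at $t=+\infty$ that contains $t$ and the real constants and is closed under three operations: exponentiation, logarithms of positive germs, and substitution of germs tending to $0$ into convergent real power series in several variables. It is a *Hardy field*, that is, a field of germs closed under differentiation [11]. So each of its elements is eventually monotone and of constant sign. It contains Hardy's logarithmico-exponential functions, and it is the field of germs definable in the structure $\mathbb R_{\rm an,exp}$.

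A function of bounded variation on $[0,\infty)$ has a *log-exp tail* if its signed measure is a finite sum of measures of the following kinds:

(a) a measure $\nu$ with $\int e^{\varepsilon t}\,d|\nu|<\infty$ for some $\varepsilon>0$;

(b) a measure $f(t)\,dt$ on a half-line, with $f\in\mathcal H$ integrable;

(c) masses $f(n)$ at the points $a+bn$, $n\ge n_0$, with $b>0$ and $f\in\mathcal H$ summable.

This covers every law with an exponential moment. It also covers the Pareto, Burr, Fréchet, one-sided stable, log-gamma, log-Cauchy, lognormal, Benktander, Weibull, Zipf and discrete Weibull laws.

For integrable $f\in\mathcal H$, write $\hat f(s)=\int_{t_0}^\infty e^{-st}f(t)\,dt$ with $t_0$ large. Changing $t_0$ adds an entire function. Let $\mathbb R\{s\}$ be the ring of convergent power series and $\mathcal C$ its field of fractions. Let $\mathcal R$ be the ring of germs at $s=0+$ generated by $\mathcal C$ and all the $\hat f$. A germ satisfying (1) is said to have *finite order*.

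**3. Policy evaluation.** By (2), comparing two policies amounts to finding the sign of a polynomial in transforms. We split each density according to rates of decay. Terms that decay like powers are treated by means of the jump of the transform across the negative axis (Lemmas 3 and 4). Faster terms are treated by means of their Taylor series (Lemmas 5 and 6). The proof of Theorem 1 shows that the two kinds cannot cancel each other. In this section $i=\sqrt{-1}$.

*Monomials.* Call a germ *small* if it tends to $0$, and *large* if its reciprocal is small. Let $\Gamma$ be a multiplicative group of positive germs in which every element other than 1 is small or large. Such a group is totally ordered. Write $\mathbb R\{\Gamma\}$ for the ring of germs

$$m_0\,G(m_1,\dots,m_d), \tag{3}$$

where all $m_j\in\Gamma$, the germs $m_1,\dots,m_d$ are small, and $G$ is a convergent real power series. Collecting like terms expands such a germ uniquely as $\sum c_mm$. The $m$ with $c_m\ne0$ are its *monomials*.

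We often use Dickson's lemma, that a subset of $\mathbb N^d$ has finitely many minimal elements. It shows that every nonempty set of monomials of a germ has a largest member. It also shows that a nonzero germ can be written as (3) with $G(0)\neq0$.

Let $x=\log_\ell t$ be the $\ell$-fold logarithm, $\ell\ge1$. Put $\mathfrak M_{\ell,0}=\{x^j:j\in\mathbb Z\}$. Let $\mathfrak M_{\ell,n+1}$ consist of the germs $x^je^{\psi}$, where $\psi\in\mathbb R\{\mathfrak M_{\ell,n}\}$ has only large monomials. Two known facts are needed.

(H) The union $\mathfrak M$ of the $\mathfrak M_{\ell,n}$ is a group of the above kind, and $\mathcal H=\mathbb R\{\mathfrak M\}$ ([17], Section 2, based on [11]).

(Z) In a totally ordered abelian group, any finitely many positive elements lie in the monoid generated by finitely many positive elements that are independent over $\mathbb Z$ (the Zariski–Perron lemma; see [13]).

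Call $m\in\mathfrak M$ *slow* if $\log m=o(\log t)$, and *moderate* if $\log m=O(\log t)$. Its *index* is $\lim \log^+|\log m|/\log t\in[0,\infty]$. If a germ has only slow monomials, then in (3) with $G(0)\neq 0$ the variables that are not slow can be set equal to zero. The same holds for moderate monomials. Put $D=d/dt$ and $\partial=tD$.

LEMMA 1. (i) *If $m$ has index $0$, then $\partial m/m$ has only slow monomials.*

(ii) *Any finitely many small moderate monomials lie in the monoid generated by multiplicatively independent small moderate monomials $m_1,\dots,m_d$ that satisfy*

$$\partial m_j=-m_j\,a_j(m_1,\dots,m_d) \tag{4}$$

*for some convergent power series $a_j$.*

PROOF. Call a finitely generated group $\Gamma\subset\mathfrak M$ *closed* if $\partial m/m\in\mathbb R\{\Gamma\}$ for all $m\in\Gamma$. It suffices to check this on generators. By the chain rule, $\partial$ then maps $\mathbb R\{\Gamma\}$ into itself.

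We show by induction on $n$ that every $m\in\mathfrak M_{\ell,n}$ of index 0 has $\partial m/m\in\mathbb R\{\Gamma_m\}$ for some closed group $\Gamma_m$ of slow monomials. For $n=0$ take the group $\Gamma_x$ generated by $\log t,\dots,\log_\ell t$. Now let $m=x^je^\psi\in\mathfrak M_{\ell,n+1}$. The monomials of $\psi$ are large and $O(\psi)$, hence slow. So $\psi$ has the form (3) in finitely many slow elements $m'$ of $\mathfrak M_{\ell,n}$. These elements, the groups $\Gamma_{m'}$ and $\Gamma_x$ generate a suitable $\Gamma_m$. This proves (i).

For (ii), the given monomials and their groups $\Gamma_m$ generate a closed group $\Gamma$ of moderate monomials. Choose small generators of $\Gamma$ that include the given monomials. Their logarithmic derivatives $\partial m/m$ are bounded, by l'Hôpital's rule. Hence these derivatives are convergent power series in finitely many small elements of $\Gamma$. Apply (Z), within $\Gamma$, to these elements and the generators. The logarithmic derivative of each resulting $m_j$ is an integer combination of those of the generators, which gives (4). □

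Square brackets denote logarithmic coordinates: $f[\zeta]=f(e^\zeta)$ for a function of $t$, and $F[\zeta]=F(e^{-\zeta})$ for a function of $s$. Throughout, $\zeta=\xi+i\theta$. A statement holds *in every strip* if, for each $\Theta$, it holds uniformly for $|\theta|\le\Theta$ and $\xi$ large. Sectors are taken on the Riemann surface of the logarithm.

With $m_1,\dots,m_d$ as in (4), let $\varphi_z$ be the flow of $d\mu_j/dz=-\mu_ja_j(\mu)$ in $\mathbb C^d$. Put $\Pi(\xi)=\{\mu:|\mu_j|\le4m_j[\xi]\text{ for all }j\}$.

LEMMA 2. *There is $\tau>0$ such that, for large $\xi$, the flow $\varphi_z(\mu)$ is holomorphic for $|z|\le2\tau\xi$ and $\mu\in\Pi(\xi)$, with values in $\Pi(\xi/2)$.*

PROOF. Write $m_j=e^{-\psi_j}$, and let primes denote $d/d\xi$. By independence, no terms cancel in $\psi_j'=a_j(m)$. So each term of this series is $O(\psi_j')$. Factoring out the finitely many minimal exponents of $a_j$ gives a constant $C$ such that, for large $\xi$,

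$$|a_j(\mu)|\le C\psi_j'[\xi/2]\qquad\text{on } 2\Pi(\xi/2).$$

Since $\psi_j\to\infty$, the germ $\xi^2\psi_j'$ is unbounded and therefore increasing. Hence $\psi_j[\xi]-\psi_j[\xi/2]\ge\xi\psi_j'[\xi/2]/8$.

Take $\tau=1/(16C)$ and follow the flow along a radius of the disc $|z|\le2\tau\xi$. As long as it stays in $2\Pi(\xi/2)$, its $j$th coordinate has modulus at most

$$4m_j[\xi]\exp(\xi\psi_j'[\xi/2]/8)\le4m_j[\xi/2].$$

So it never leaves $\Pi(\xi/2)$, and it exists on the whole disc. □

The formula $m[\xi+z]=\varphi_z(m[\xi])$ continues the $m_j$ to every strip, and $m_j[\zeta]/m_j[\xi]\to e^{-i\theta a_j(0)}$. It follows that every nonzero germ $h$ with only moderate monomials continues to every strip, with

$$h[\zeta]/h[\xi]\to e^{i\lambda\theta},\qquad \lambda=\lim\,\log|h(t)|/\log t. \tag{5}$$

If $m$ is a small monomial of finite index $\alpha$, then (5) applies to $h=-\log m$ with $\lambda=\alpha$. So whenever $\alpha\Theta<\pi/2$, there is $\varepsilon>0$ with

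$$|m(t)|\le m(|t|)^\varepsilon\qquad\text{for }|\arg t|\le\Theta\text{ and }|t|\text{ large}. \tag{6}$$

*Four kinds of tail.* An integrable $f\in\mathcal H$ is small, so it is a convergent power series in finitely many small monomials. The index of a product of small monomials is the largest index of a factor. Sort the terms of the series into:

- the *power part*, whose monomials are moderate;
- the *lognormal part*, whose monomials have index 0 but are not moderate;
- finitely many *Weibull parts*, one for each index $\alpha\in(0,1]$ that occurs;
- the *light part*, whose monomials have index greater than 1.

The last three kinds decay faster than every power, so all the parts are integrable. The light part is $O(e^{-t})$, and its transform is analytic at 0.

Let $g$ be a power or lognormal part. By (6), its series converges absolutely and uniformly far out in every sector. A lognormal part decays there faster than every power. Rotating the path of integration to $\arg t=-\arg s$ continues $\hat g$ to every sector, where $\hat g=O(1/|s|)$. For a lognormal part, $\hat g$ is bounded as $s\to0$.

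Fix a large $t_1$. Let the contour $\Lambda$ come from infinity along $\arg t=-\pi$, go around $|t|=t_1$, and return along $\arg t=\pi$. For $u>0$,

$$\hat g(ue^{-i\pi})-\hat g(ue^{i\pi})=2\pi i\,Bg(u),\qquad Bg(u)=\frac1{2\pi i}\int_\Lambda e^{ut}g(t)\,dt. \tag{7}$$

*Power parts.* Fix power parts $f_1,\dots,f_r$, and put $y_l=\hat f_l$ and $h_l(s)=s\,Bf_l(s)$. The substitution $t=e^{\zeta+z}$ gives, in every strip,

$$h_l[\zeta]=\frac1{2\pi i}\int_L\exp(e^z+z)\,f_l[\zeta+z]\,dz, \tag{8}$$

where $L$ is the polygonal path through $\infty-i\pi,\ -i\pi,\ i\pi,\ \infty+i\pi$. Choose $m=(m_1,\dots,m_d)$ as in Lemma 1(ii), so that $f_l=G_l(m)$ for convergent series $G_l$, and $1/t$ lies in the monoid generated by the $m_j$. Let $\mathcal K_0$ be the ring generated by $\mathbb C\{s\}$ and the translates $h_l[\zeta+i\pi j]$, $j\in\mathbb Z$.

LEMMA 3. *If $F\in\mathcal K_0$ is nonzero, then for some $\nu\in\mathbb N^d$ the ratio $F[\zeta]/m[\zeta]^\nu$ tends to a nonzero constant in every strip.*

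PROOF. Put $\epsilon_p=\exp(-e^{\tau p})$. We claim that there are holomorphic functions $\Phi_p$ on $\Pi(p)$, for integers $p\ge p_0$, that are uniformly bounded and satisfy

$$|\Phi_{p+1}-\Phi_p|\le C\epsilon_p\ \text{ on }\Pi(p+1),\qquad F[\zeta]=\Phi_p(m[\zeta])+O(\epsilon_p). \tag{9}$$

The second relation is to hold in every strip, with $p=\lfloor\xi\rfloor$. By (5) we may assume there that $\frac12\le|m_j[\zeta]|/m_j[\xi]\le2$.

The claim is preserved by sums and products, and it is clear for $\mathbb C\{s\}$. For $F=h_l[\zeta+i\pi j]$, take the integral (8) over $\operatorname{Re}z\le\tau p$ only, with $G_l(\varphi_{z+i\pi j}(\mu))$ in place of $f_l[\zeta+z]$. Lemma 2 applies. On each discarded half-line, the modulus of the kernel has integral $\epsilon_p$. This proves the claim.

Write $\Phi_p=\sum_n b_{p,n}\mu^n$. Cauchy's inequalities give

$$|b_{p,n}|\le C4^{-|n|}m[p]^{-n},\qquad |b_{p+1,n}-b_{p,n}|\le C\epsilon_p4^{-|n|}m[p+1]^{-n}. \tag{10}$$

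The $m_j$ are moderate, so $m_j[p+1]\ge e^{-Ap}$ for some $A$. Therefore $b_{p,n}$ has a limit $b_n$ as $p\to\infty$. If $p$ is large and $|n|\le e^{\tau p/2}$, then

$$|b_n-b_{p,n}|\le C\sum_{q\ge p}\exp(-e^{\tau q}+Aqe^{\tau q/2})\le\epsilon_p^{1/2}.$$

For larger $|n|$ use $|b_{p,n}m[\zeta]^n|\le C2^{-|n|}$. Together these estimates give

$$\sum_{n:\,b_n=0}|b_{p,n}\,m[\zeta]^n|=O(\exp(-e^{\tau\xi/3})). \tag{11}$$

Suppose all $b_n$ vanish. Then, as a function of $w=e^{\tau\zeta/3}$, the germ $F$ is holomorphic and $O(e^{-|w|})$ on a right half-plane. This forces $F=0$.

So some $b_n$ is nonzero. Among such exponents choose $\nu$ with $m^\nu$ largest, and let $E=\{n:m^n\le m^\nu\}$. By (9) and (11),

$$F[\zeta]/m[\zeta]^\nu=\sum_{n\in E}b_{p,n}\,m[\zeta]^{n-\nu}+o(1). \tag{12}$$

The set $E$ has finitely many minimal elements. After increasing $p_0$, all the functions $m[\xi]^{n-\nu}$ with $n\in E$ are therefore nonincreasing for $\xi\ge p_0$. Telescoping $b_{p,n}$ from $p_0$ and using (10) gives

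$$|b_{p,n}|\,m[\xi]^{n-\nu}\le C4^{-|n|}\Big(m[p_0]^{-\nu}+\sum_{q\ge p_0}\epsilon_q\,m[q+1]^{-\nu}\Big)=C'4^{-|n|}.$$

So the $n$th term of (12) is $O(2^{-|n|})$, uniformly. By independence it tends to 0 unless $n=\nu$. Dominated convergence gives the limit $b_\nu$. □

Let $\mathcal O$ be the ring of germs that continue holomorphically to every strip and are $O(e^{A\xi})$ there, for some $A$ independent of the strip. It contains the $y_l$. By Lemma 3 it also contains the fraction field $\mathcal K$ of $\mathcal K_0$, and every nonzero element of $\mathcal K$ has finite order.

Call $F\in\mathcal O$ *real* if it is real for $s>0$. For real $F$ define real elements $F^+$ and $F^-$ of $\mathcal O$ by

$$F[\zeta\pm i\pi]=F^+[\zeta]\pm iF^-[\zeta].$$

These two operations commute, and they take real elements of $\mathcal K$ into $\mathcal K$. By (7), $y_l^-=\pi h_l/s\in\mathcal K$.

LEMMA 4. *Let $w_1,\dots,w_r\in\mathcal O$ be real, with every $w_l^-\in\mathcal K$. Let $P$ be a polynomial whose coefficients are real elements of $\mathcal K$. Then $P(w)$ is zero or has finite order.*

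PROOF. We first show that a real $F\in\mathcal O$ is zero or has finite order whenever the same is true of $F^-$. Multiplying by an even power of $s$, we may take $F$ bounded. Cauchy's formula on a small disc slit along the negative axis gives

$$F(s)=F_0(s)+\frac1\pi\int_0^\varepsilon\frac{F^-(u)}{s+u}\,du,$$

with $F_0$ analytic at 0. If $F^-=0$ we are done. Otherwise we may assume that $F^-$ has one sign and $|F^-(u)|\ge u^n$ on $(0,\varepsilon)$, for an integer $n\ge0$. Then $|F^{(n)}(s)|\to\infty$ as $s\to0+$. So each of $F,F',\dots,F^{(n)}$ has a limit in $[-\infty,\infty]$. If $F^{(j)}$ is the first with a nonzero limit, then $F/s^j$ has a nonzero limit, and $F$ has finite order.

Now order the power products of $Y_1,\dots,Y_r$ by degree and then lexicographically. We use induction on the leading power product of $P$, for all admissible $w$ at once. Dividing by an element of $\mathcal K$, we may take the leading coefficient to be 1.

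Let $F=P(w)$. To compute $F[\xi+i\pi]$, replace $w_l$ by $w_l^++iw_l^-$ and each coefficient $a$ by $a^++ia^-$. Taking imaginary parts gives $F^-=P_1(w^+)$, where $P_1$ has real coefficients in $\mathcal K$. Because the leading coefficient of $P$ is 1, the polynomial $P_1$ is zero or has a smaller leading power product. Also $(w_l^+)^-=(w_l^-)^+\in\mathcal K$. So $F^-$ is zero or has finite order, and the first paragraph applies. □

*Lognormal and Weibull parts.* The transforms of these parts are infinitely differentiable at $0+$. Write $T$ for the Taylor series there. We begin with the linear relations among lognormal parts.

Fix a vector $g=(g_1,\dots,g_r)$ of lognormal parts. Put two monomials of index 0 in the same *block* if their ratio is moderate, and in the same *cell* if it is slow. Blocks and cells inherit the order of $\mathfrak M$. For a union $X$ of cells, let $g_X$ be the sum of the terms of $g$ that lie in $X$. By Lemma 1(i) and the chain rule, $D$ carries terms in a cell $\gamma$ to terms in the cell $\gamma/t$.

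For a vector $c=\sum c_ns^n\in\mathbb R[[s]]^r$ of formal series, define

$$\langle c\rangle_\gamma=\sum_{n\ge0}c_n\cdot D^ng_{\gamma t^n}.$$

The sum is finite, since the monomials of $g$ contain no infinite increasing sequence. When $c$ is a polynomial, $\langle c\rangle_\gamma$ is the part of $c(D)\cdot g$ that lies in $\gamma$. Say that $c$ *annihilates* a block if $\langle c\rangle_\gamma=0$ for every cell $\gamma$ of the block.

LEMMA 5. (i) *For each block there is a family of vectors $\rho\in\mathbb R\{s\}^r$ such that $c$ annihilates the block if and only if $c\cdot\rho=0$ for all of them.*

(ii) *If $c$ is convergent and annihilates every block in a union $X$ of blocks, then $c\cdot\hat g_X$ is analytic at $0$.*

PROOF. Split the block into chains of cells $\{\gamma t^{-n}:n\in\mathbb Z\}$. In each chain choose $\gamma$ so that $g_{\gamma t^n}=0$ for all $n>0$. For each $u>0$ put

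$$\rho_u(s)=\sum_{n\ge0}(-s/u)^n\,Bg_{\gamma t^{-n}}(u).$$

The series for $g$ converges absolutely and uniformly on $\Lambda$. So the sum of $|Bg_{\gamma'}(u)|$ over all cells $\gamma'$ is finite, and $\rho_u$ converges absolutely for $|s|\le u$.

Integration by parts gives $BDh(u)=-u\,Bh(u)$. The coefficient of $s^n$ in $c\cdot\rho_u$ is therefore

$$(-u)^{-n}\,B\langle c\rangle_{\gamma t^{-n}}(u).$$

Moreover, $B$ is one-to-one on these rapidly decreasing functions, because Cauchy's formula gives $h(t)=\int_0^\infty e^{-ut}Bh(u)\,du$ for $t>t_1$. So the vectors $\rho_u$, for all chains and all $u>0$, satisfy (i).

For (ii), let $u$ be less than the radius of convergence of $c$. Evaluate $c\cdot\rho_u=0$ at $s=-u$ and sum over the chains in $X$. The result is $c(-u)\cdot Bg_X(u)=0$. By (7), the bounded function $c\cdot\hat g_X$ is single-valued near 0, hence analytic. □

For Weibull parts we use the quasianalyticity of multisummable functions ([2], Chapter 10; [12], Section 2).

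(M) Let $F_1,\dots,F_r$ be holomorphic on sectors $0<|s|<1$, $|\arg s|<\Theta_l$. Suppose that $|F_l^{(n)}|\le C^{n+1}n!^{1+\kappa_l}$ there for all $n$, where $0<\pi\kappa_l/2<\Theta_l$. Then a polynomial in the $F_l$ over $\mathbb R\{s\}$ vanishes if its Taylor series does.

(The substitution $s=z^q$ reduces (M) to the usual case $\kappa_l<1$.)

LEMMA 6. *Let $\mathcal S$ be the ring generated by $\mathbb R\{s\}$ and the transforms of finitely many Weibull and lognormal parts. Then $T$ is one-to-one on $\mathcal S$.*

PROOF. *Step 1: Weibull parts.* Let $f$ be a Weibull part of index $\alpha$. Choose $\alpha'<\alpha$ with $\kappa=1/\alpha'-1<1/\alpha$, and then $\Theta$ with $\pi\kappa/2<\Theta<\pi/(2\alpha)$. By (6), $f=O(\exp(-|t|^{\alpha'}))$ for $|\arg t|\le\Theta$. Rotating the path gives $|\hat f^{(n)}(s)|\le C^{n+1}n!^{1+\kappa}$ for $|s|\le1$ and $|\arg s|\le\Theta$.

By (M), $T$ is one-to-one on the ring $\mathcal W$ generated by $\mathbb R\{s\}$ and the Weibull transforms. Each series in $T\mathcal W$ is *Gevrey*, meaning that its coefficients are $O(n!^A)$ for some $A$.

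*Step 2: removing linear relations.* Let $g$ be the vector of lognormal parts. Use the equations of Lemma 5(i) to extend the word "annihilates" to the space $W_0=\mathbb R((s))^r$ of vectors of formal Laurent series.

Given $W_{j-1}$, let $\beta_j$ be the largest block that some vector of $W_{j-1}$ fails to annihilate. Such blocks contain monomials of $g$, so there is a largest if there is any. Let $W_j$ consist of the vectors of $W_{j-1}$ that annihilate $\beta_j$. The dimension falls at each step, so the process ends with a space $W_p$ that annihilates every block.

By Lemma 5(i), every $W_j$ is defined by linear equations over $\mathcal C$. So $\mathcal C^r$ has a basis $e_1,\dots,e_r$, with entries in $\mathbb R\{s\}$, that contains a basis of each $W_j$. Put $z_l=e_l\cdot\hat g$. By Lemma 5(ii), $z_l$ is analytic when $e_l\in W_p$. Let $z$ be the list of the remaining $z_l$.

Every element of $\mathcal S$, multiplied by a power of $s$, lies in $\mathcal W[z]$. By Step 1, it now suffices to prove that the series $Tz$ are algebraically independent over the ring of Gevrey series.

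Suppose not. Take $P\ne0$ of least degree with Gevrey coefficients and $P(Tz)=0$. Then $P$ is not constant, and $(\partial P/\partial z_l)(Tz)\ne0$ for each variable that occurs in it. Put

$$c=\sum_l\frac{\partial P}{\partial z_l}(Tz)\,e_l .$$

Let $j$ be the largest integer such that $W_{j-1}$ contains $e_l$ for every variable that occurs. Then $c\in W_{j-1}\setminus W_j$, so $c$ does not annihilate $\beta=\beta_j$.

Each of these $e_l$ annihilates all blocks above $\beta$. Let $g^*$ be what remains of $g$ when those blocks are deleted. By Lemma 5(ii), $z_l-e_l\cdot\hat g^*$ is analytic. Substitution into $P$ gives a polynomial $P^*$ with Gevrey coefficients such that

$$P^*(T\hat g^*)=0,\qquad \nabla P^*(T\hat g^*)=c. \tag{13}$$

*Step 3: growth of coefficients.* Let $e^{-\psi}$ be the largest monomial of $g^*$; it lies in $\beta$. Then $\psi[\xi]/\xi\to\infty$ and $\log\psi[\xi]=o(\xi)$. With primes denoting $d/d\xi$, l'Hôpital's rule gives $\psi'\to\infty$ and $\psi'/\psi\to0$. Hence $\log\psi'=o(\xi)$, and $0<\psi''/\psi'\to0$.

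Let $\omega(n)=\max_{\xi\ge\xi_0}(n\xi-\psi[\xi])$. At the maximizing point, $n\omega''(n)=\psi'/\psi''$, which tends to infinity. Therefore $M_n=e^{\omega(n)}/n!$ is eventually log-convex, and $M_{n+1}/M_n$ grows faster than every power of $n$. Alter finitely many terms to make the whole sequence log-convex. For large $n$,

$$e^{\omega(n)-1}\le\int_{t_0}^\infty t^ne^{-\psi(t)}dt\le Ce^{\omega(n+2)}. \tag{14}$$

The lower bound comes from the unit interval to the right of the maximizing point, since $D\psi\to0$.

Say that a series has *weight $k$* if its $n$th coefficient is $O(M_{n+k})$. Gevrey series have every integer weight. By (14), the entries of $T\hat g^*$ have weight 3.

Write $a^{<J}$ for the sum of the terms of $a$ of degree less than $J$, where $J\geq1$. Let $a$ and $b$ have weight 3. By log-convexity, the $n$th coefficient of $(a-a^{<J})(b-b^{<J})$ is $O(nM_{n-J+3})$. Hence

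$$ab\equiv a^{<J}b+b^{<J}a\qquad\text{modulo series of weight }4-J.$$

In particular, the series of weight 3 form a ring. Apply this product rule repeatedly to the terms of $P^*$, noting that multiplication by $s^J$ lowers weights by $J$. With (13) this shows that, for every $J\ge1$,

$$c^{<J}\cdot T\hat g^*\ \text{ has weight }4-J. \tag{15}$$

On the other hand, $\langle c\rangle_\gamma\ne0$ for some cell $\gamma\subset\beta$. For all large $J$, this germ is the part of $h=c^{<J}(D)\cdot g^*$ that lies in $\gamma$. So $h$ eventually has one sign and satisfies $|h|\ge t^{-a}e^{-\psi}$, for an integer $a\ge0$ that does not depend on $J$.

Integration by parts shows that $\hat h-c^{<J}\cdot\hat g^*$ is entire. By (14), for large $n$ the $n$th coefficient of $T\hat h$ has modulus at least a positive constant times $n^{-a}M_{n-a}$. So $c^{<J}\cdot T\hat g^*$ does not have weight $-a-1$. This contradicts (15) for large $J$. □

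*The sign of a polynomial in transforms.* The two kinds of part can now be combined.

THEOREM 1. *Every nonzero element of $\mathcal R$ has finite order. The field of fractions $\mathcal F$ of $\mathcal R$ is a Hardy field of germs at $0+$, and its nonzero elements also have finite order.*

PROOF. Let $F\in\mathcal R$, and split the densities involved into their parts. With $y$, $\mathcal K$ and $\mathcal S$ as above, we can write

$$F=\sum_{j=1}^n a_jb_j,\qquad a_j\in\mathcal C[y],\quad b_j\in\mathcal S,$$

where the $b_j$ are linearly independent over $\mathcal C$. By Lemma 6, the series $Tb_j$ are linearly independent over $\mathcal C$, and hence over $\mathcal C[i]$.

Call a vector $a'\in\mathcal K[y]^n$ *null* if, for every $\lambda$ and all sufficiently large $J$,

$$\sum_ja_j'\,(Tb_j)^{<J}=O(|s|^\lambda)\qquad\text{in every strip}.$$

Suppose that $F$ does not have finite order. We show first that $a=(a_1,\dots,a_n)$ is null, and then that every null vector is zero.

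Put $F_J=\sum a_j(Tb_j)^{<J}$. Choose an integer $A$ such that all $a_j$ are $O(|s|^{-A})$ in every strip. Then $F-F_J=O(s^{J-A})$ for $s>0$. By Lemma 4, the germ $F_J^2-s^{2(J-A-1)}$ has constant sign. If it were nonnegative, $F$ would have finite order. So $F_J=O(s^{J-A-1})$ on the line $\theta=0$, while $F_J=O(|s|^{-A})$ for $|\theta|\le2\Theta$. The Phragmén–Lindelöf convexity theorem for a half-strip gives

$$F_J=O(|s|^{(J-2A-1)/2})\qquad\text{for }|\theta|\le\Theta.$$

As $\Theta$ is arbitrary, $a$ is null.

Let $\sigma$ be translation of $\zeta$ by $2\pi i$. The elements of $\mathcal O$ fixed by $\sigma$ are the meromorphic germs, which form $\mathcal C[i]$. By (7), $\sigma y_l-y_l\in\mathcal K$. We claim that every nonzero ideal $I$ of $\mathcal K[y]$ with $\sigma I\subset I$ contains 1.

Discard some of the $y_l$, without changing $\mathcal K[y]$, so that no nontrivial $\mathcal C[i]$-linear combination of the rest lies in $\mathcal K$. Extend $\sigma$ to the polynomial ring $\mathcal K[Y]$ by $\sigma Y_l=Y_l+(\sigma y_l-y_l)$. Among the nonzero $P$ with $P(y)\in I$, take one with least leading power product and with leading coefficient 1. Minimality forces $\sigma P-P=0$.

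Partial derivatives commute with $\sigma$. So if $P$ were not constant, differentiation would give a $\sigma$-fixed polynomial $c_0+\sum c_lY_l$ of degree exactly one. The $c_l$ with $l\ge1$ would then lie in $\mathcal C[i]$, and so would $c_0+\sum c_ly_l$. This contradicts the choice of the $y_l$. Hence $P=1$, which proves the claim.

The null vectors form a $\mathcal K[y]$-module stable under $\sigma$. Suppose one of them is nonzero. Choose one with minimal support, and say the support contains the first coordinate. The first coordinates of the null vectors supported in this set form a nonzero $\sigma$-stable ideal. So one of these vectors, $a'$, has $a_1'=1$.

Then $\sigma a'-a'$ is null and has smaller support, so it is zero. Thus $a'\in\mathcal C[i]^n$, and nullity says that $\sum a_j'Tb_j=0$. This contradicts the independence of the $Tb_j$. Therefore $a=0$ and $F=0$.

Finally, let $f\in\mathcal H$ be integrable. Then $tf$ tends monotonically to 0, so $D(tf)$ is integrable. Its transform differs from $-s\,d\hat f/ds$ by an entire function. Hence $\mathcal R$ is closed under differentiation. Its nonzero elements have no zeros near 0, so $\mathcal F$ is a Hardy field. Each element of $\mathcal R$ is $O(s^{-A})$ for some $A$, so nonzero quotients have finite order. □

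LEMMA 7. *The Laplace–Stieltjes transform of a function with a log-exp tail lies in $\mathcal R$.*

PROOF. Only measures of kind (c) need comment. Discard the light part of $f$. By (6), the rest is holomorphic and bounded far out in $|\arg t|\le\pi/4$. Put $\phi(t)=e^{-st}f(t)$ and $t_0=n_0-\frac12$, with $n_0$ large. The residue theorem gives the Abel–Plana formula

$$\sum_{n\ge n_0}\phi(n)-\int_{t_0}^\infty\phi(t)\,dt=\sum_\pm\int_{t_0}^{t_0+\infty e^{\pm i\pi/4}}\frac{\phi(t)\,dt}{e^{\mp2\pi it}-1}.$$

The right side is analytic at $s=0$. For a general lattice, note that $\mathcal R$ is stable under $s\mapsto bs$ and under multiplication by $e^{-as}$. □

The closest predecessors of Theorem 1 known to us are the o-minimality theorems for multisummable functions of van den Dries and Speissegger [12] and of Rolin, Servi and Speissegger [21]. They give non-oscillation for Weibull transforms, and [21] also allows series in real powers of $s$. The standard lognormal transform has Taylor coefficients $(-1)^ne^{n^2/2}/n!$, which obey no Gevrey bound, so it is not multisummable. The integration theory of [7] starts from subanalytic functions, which exclude lognormal densities.

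Several devices in the proof are borrowed. Kaiser and Speissegger [17] prove continuation theorems that go far beyond (5) and (6). The approximation on shrinking polydiscs in Lemma 3 is modeled on Tougeron's description of summable functions, as used in [12]. Passing to the imaginary part on a cut, as in Lemma 4, is Petrov's method for Abelian integrals [19]. The product rule in Step 3 of Lemma 6 is Bender's [3]. The argument on $\sigma$-stable ideals belongs to the theory of summation in finite terms [18].

**4. Optimization.** Call $\delta$ *$n$-discount optimal* if

$$\liminf_{s\to0+}s^{-n}[v^\delta(s)-v^\eta(s)]\ge0\qquad\text{for all }\eta\in\Delta.$$

By Theorem 1, $\mathcal F$ is an ordered field. It takes the place that the field of rational functions has in discrete time [15].

THEOREM 2. *Suppose every $Q_{ij}^k$ and $R_i^k$ has a log-exp tail or, more generally, has its transform in $\mathcal F$. Then:*

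(i) *$\Delta_{\rm opt}$ is non-empty.*

(ii) *On each bounded interval $(0,s_0]$, the set of $s$-optimal policies changes only finitely often.*

(iii) *There is an integer $n\geq 0$ such that every $n$-discount optimal policy in $\Delta$ is optimal. If $E$ is a finite-dimensional real subspace of $\mathcal F$, one $n$ serves for all programs with $N$ states whose transforms lie in $E$.*

PROOF. By (2) and Cramer's rule,

$$v_i^\delta-v_i^\eta=\frac{X}{\det(I-q^\delta)\det(I-q^\eta)}, \tag{16}$$

where $X$ is a real polynomial of degree at most $2N$ in the transforms. The denominator lies in $(0,4^N]$. The function $X$ is analytic for $s>0$. By Lemma 7 and Theorem 1, it either vanishes identically or has no zero near 0.

So the finitely many differences (16) that are not identically zero have, together, finitely many zeros in $(0,s_0]$. Between these zeros all the signs are constant, which proves (ii). An $s$-optimal policy exists for every $s$, so (i) follows.

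For (iii), all possible numerators $X$ lie in one finite-dimensional subspace of $\mathcal F$, determined by $E$ and $N$. In a Hardy field the ratio of two nonzero germs has a limit in $[-\infty,\infty]$, and germs with different orders of magnitude are linearly independent. So only finitely many orders of magnitude occur in this subspace. By Theorem 1, there is one $n$ such that $|X|/s^n\to\infty$ for all its nonzero members.

Let $\eta$ be optimal and $\delta$ not. Then some difference (16) is negative near 0, and $s^{-n}(v_i^\delta-v_i^\eta)\to-\infty$. So $\delta$ is not $n$-discount optimal. □

The wider hypothesis is useful in modeling. Since $\mathcal F$ is a field, a transition time may be assembled from laws with log-exp tails by finite mixtures, independent sums and geometric compounding. By (iii), once $N$ and the list of holding-time laws and income profiles are fixed, $n$ does not depend on the transition probabilities or on the sizes of the rewards. The proof gives no numerical bound for $n$, nor for the interest rate below which an optimal policy is $s$-optimal. For such bounds in discrete time see [1].

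Denardo's examples have oscillating data. One might therefore hope to replace $\mathcal H$ by an arbitrary Hardy field. This cannot be done.

EXAMPLE 1. (All densities lie in one Hardy field, and $\Delta_{\rm opt}$ is empty.) Let

$$W(s)=\exp(-s^{1/2}-s^{-1/4})\cos(s^{-1/4}).$$

This function is bounded and holomorphic in the right half-plane, and it is a Schwartz function on the imaginary axis. So it is the Laplace transform of a real Schwartz function $w$ that vanishes for $t\le0$. Let $f(t)=\sum_{n\ge1}(t+n)^{-3}$, so that $f(t-1)=f(t)+t^{-3}$.

The functions $f$ and $f+w$ have the same asymptotic series $\tilde f$ in $1/t$, and it may be differentiated termwise. This series satisfies no algebraic differential equation over $\mathbb R(t)$, by Hölder's classical argument. Indeed, suppose there were one. Apply the minimal-polynomial step in the proof of Theorem 1 to the ideal of relations among $\tilde f,\tilde f',\dots$, with $\sigma$ the shift $t\mapsto t-1$. It gives constants $c_j$, not all zero, and a rational function $c$ such that

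$$\sum_jc_jD^jt^{-3}=c(t)-c(t-1).$$

The left side has exactly one pole in $\mathbb Z$. The right side has none or at least two, a contradiction. So every nonzero differential polynomial in $f+w$ has a nonzero asymptotic series. Hence $t$ and $f+w$ generate a Hardy field over $\mathbb R$.

Take three states, and let $H(t)=1-(1+t)^{-2}$.

- State 3 has $Q_{33}=H$ and no income.
- State 2 has $Q_{23}=H$ and $dR_2=-2(f+w)\,dt$.
- In state 1, decision $c$ has $Q^c_{13}=H$ and no income.
- In state 1, decision $b$ has $Q_{12}^b=\frac12\mathbf 1_{t\ge1}$, $Q_{13}^b=\frac12H$ and $dR_1^b=[w(t)+\mathbf 1_{t>1}f(t-1)]\,dt$.

The germs of all the densities lie in the Hardy field just found. Yet $v_1^c=0$, while $v_1^b(s)=(1-e^{-s})W(s)$ changes sign infinitely often as $s\to0+$. □

**5. The finite-moment and two-person cases.** Suppose that all the measures $dQ_{ij}^k$ and $|dR_i^k|$ have finite moments of every order. Theorem 1 of [10] gives, for each $n$,

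$$v^\delta(s)=s^{-1}V^\delta_{-1}+V_0^\delta+\dots+s^nV_n^\delta+o(s^n),$$

with coefficients computed from finitely many moments. Put $\Delta_{-2}=\Delta$, and let $\Delta_n$ consist of the policies in $\Delta_{n-1}$ that maximize every component of $V_n^\delta$ over $\Delta_{n-1}$. Section 4 of [10] finds members of these sets by policy iteration or linear programming.

THEOREM 3. *Under the hypothesis of Theorem 2, suppose all moments are finite. Then $\Delta_n=\Delta_{\rm opt}$ for the integer $n$ of Theorem 2(iii), and for every larger integer.*

PROOF. Let $\eta$ be optimal. By induction on $n$, the set $\Delta_n$ consists of the policies whose coefficients through order $n$ agree with those of $\eta$. These include all optimal policies, and each of them is $n$-discount optimal. Apply Theorem 2(iii). □

So Denardo's procedure reaches an optimal policy after finitely many stages for lognormal or Weibull data, even when the expansions diverge. Behind this lies a uniqueness statement for the Stieltjes moment problem.

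COROLLARY 1. *Let two distributions on $[0,\infty)$ be finite mixtures of finite convolutions of laws with log-exp tails. If all their moments are finite and agree, the distributions are equal.*

PROOF. The difference of their transforms lies in $\mathcal R$ and is $o(s^n)$ for every $n$. By Theorem 1 it is zero. □

Finally, let two players with opposed interests choose decisions $k$ and $l$ from finite sets in each of finitely many states. The data are now $Q_{ij}^{kl}$ and $R_i^{kl}$. Assume that $\sum_jQ_{ij}^{kl}(0)<1$ for all $i,k,l$. By Shapley's argument [22], the discounted value is the unique solution of

$$v_i=\operatorname{val}\Big[r_i^{kl}(s)+\sum_jq_{ij}^{kl}(s)v_j\Big]_{k,l}. \tag{17}$$

Optimal mixed decisions in these matrix games form optimal stationary strategies. Theorem 1 makes the method of Bewley and Kohlberg [4] available for heavy-tailed transition times; compare the o-minimal approach to discrete time in [6].

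COROLLARY 2. *In such a game, suppose all the data have log-exp tails. Then, for all small $s$, the components of $v(s)$ and of $sv(s)$ are monotone in $s$. Optimal stationary strategies can be chosen whose probabilities are also monotone for small $s$, and so converge as $s\to0+$.*

PROOF. Equation (17) and the optimality of the mixed decisions form a finite system of polynomial equations and inequalities. This system is solvable for all real data with $q_{ij}^{kl}\ge0$ and $\sum_jq_{ij}^{kl}<1$. By Tarski's principle, it is solvable for such data in every real closed field.

The real closure of a Hardy field is a Hardy field [20]. Take a solution in the real closure of $\mathcal F$. It consists of germs that satisfy the system for all small $s$. These germs, and their products with $s$, lie in a Hardy field and are therefore monotone near 0. □

REFERENCES

[1] Allamigeon, X., Gaubert, S., Grand-Clément, J. and Katz, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

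[2] Balser, W. (2000). *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer, New York.

[3] Bender, E. A. (1975). An asymptotic expansion for the coefficients of some formal power series. *J. London Math. Soc.* (2) **9** 451–458.

[4] Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* **1** 197–208.

[5] Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[6] Bolte, J., Gaubert, S. and Vigeral, G. (2015). Definable zero-sum stochastic games. *Math. Oper. Res.* **40** 171–191.

[7] Cluckers, R., Comte, G., Miller, D. J., Rolin, J.-P. and Servi, T. (2018). Integration of oscillatory and subanalytic functions. *Duke Math. J.* **167** 1239–1309.

[8] Dekker, R. and Hordijk, A. (1991). Denumerable semi-Markov decision chains with small interest rates. *Ann. Oper. Res.* **28** 185–212.

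[9] Denardo, E. V. (1967). Contraction mappings in the theory underlying dynamic programming. *SIAM Rev.* **9** 165–177.

[10] Denardo, E. V. (1971). Markov renewal programs with small interest rates. *Ann. Math. Statist.* **42** 477–496.

[11] van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* **140** 183–205.

[12] van den Dries, L. and Speissegger, P. (2000). The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.* **81** 513–565.

[13] Elliott, G. A. (1979). On totally ordered groups, and $K_0$. In *Ring Theory, Waterloo 1978*. Lecture Notes in Math. **734** 1–49. Springer, Berlin.

[14] Heyde, C. C. (1963). On a property of the lognormal distribution. *J. Roy. Statist. Soc. Ser. B* **25** 392–393.

[15] Hordijk, A., Dekker, R. and Kallenberg, L. C. M. (1985). Sensitivity-analysis in discounted Markovian decision problems. *OR Spektrum* **7** 143–151.

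[16] Jewell, W. S. (1963). Markov-renewal programming I and II. *Operations Res.* **11** 938–971.

[17] Kaiser, T. and Speissegger, P. (2019). Analytic continuations of log-exp-analytic germs. *Trans. Amer. Math. Soc.* **371** 5203–5246. arXiv:1708.04496.

[18] Karr, M. (1981). Summation in finite terms. *J. Assoc. Comput. Mach.* **28** 305–350.

[19] Petrov, G. S. (1986). Elliptic integrals and their nonoscillation. *Funct. Anal. Appl.* **20** 37–40.

[20] Robinson, A. (1972). On the real closure of a Hardy field. In *Theory of Sets and Topology* 427–433. Deutscher Verlag der Wissenschaften, Berlin.

[21] Rolin, J.-P., Servi, T. and Speissegger, P. (2024). Multisummability for generalized power series. *Canad. J. Math.* **76**. arXiv:2203.15047.

[22] Shapley, L. S. (1953). Stochastic games. *Proc. Nat. Acad. Sci. USA* **39** 1095–1100.
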